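\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cum}{\mathrm{Cum}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\prooflink}[1]{\hfill\hyperref[#1]{\textup{[proof]}}}

\title{Eliciting the Preferences of a Learning Agent at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watching an arbitrary no-regret learner reveals its favorite action and, in general, nothing more. We determine what changes when the observer can intervene. For any finite set of environments that the observer may mix, any affine reward model, and almost every reward, we find the minimax rate of recovering the entire reward, up to constant factors. If the learner has regret $O(t^\alpha)$, the optimal error after $T$ rounds is $\Theta(T^{-(1-\alpha)/(\alpha+k(1-\alpha))})$, which is $T^{-1/(k+1)}$ for $\sqrt t$ regret. The integer $k$ is the least number of nested chains of ties between actions that determine the reward. If no number of chains suffices, the reward cannot be recovered even from an optimal agent. One predictor attains the optimal rate without knowing $k$ or the learner's algorithm. An assistant that can veto actions has $k=1$, an opponent in rock--paper--scissors has $k=3$, and simple Markov decision processes realize every value of $k$.
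\end{abstract}

\section{Introduction}

An assistant usually meets a person before that person has worked out how to get what they want. Most of inverse reinforcement learning (IRL) excludes this case, since it treats the observed behavior as optimal or nearly so \citep{ng2000}. A weaker and more plausible assumption is that the person has sublinear regret, under some algorithm that we do not know.

\citet{sadek2026} asked what this assumption lets a predictor infer. They showed that a passive predictor can find the learner's best action, but must incur linear cumulative error in estimating the reward function. Their guarantees for the full reward therefore assume Boltzmann rationality. They closed by asking what a predictor would gain if it could act as well as observe, as in the assistive bandit of \citet{chan2019}.

We answer this question for arbitrary finite families of interventions. For almost every reward, \emph{the reward can be recovered from all no-regret learners if and only if it can be recovered from optimal agents}. The time required depends sharply on the interventions available. Against learners with $\sqrt t$ regret, accuracy $\epsilon$ takes
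\[
\Theta\big(\epsilon^{-(k+1)}\big)
\]
rounds, where $k$ is a combinatorial invariant that we call the \emph{indifference width}.

To see where $k$ comes from, note that a predictor measures rewards by finding environments in which some set $S$ of actions is tied. While it does so, the learner outperforms every action outside $S$ and banks negative regret against it. The learner can later spend this credit on misleading choices. Measuring a tie that involves an outside action to accuracy $\epsilon$ then takes $1/\epsilon$ times as long as everything before it. A tie among a \emph{subset} of $S$ carries no such penalty. Hence a decreasing chain of ties costs the same as one tie, and each new chain costs another factor $1/\epsilon$. We prove that this accounting is exact, even for adaptive and randomized predictors.

\section{Related Work}

\textbf{Observing a learner.} \citet{jacq2019} infer rewards from a sequence of improving policies. \citet{guo2021} estimate bandit rewards from the exploration of upper-confidence algorithms, and \citet{petriconi2026} study randomized bandit learners. \citet{nekipelov2015} assume only low regret, and study the set of parameters consistent with the observed play. These observers are all passive, as is that of \citet{sadek2026}.

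\textbf{Intervening on an agent.} \citet{amin2016} recover the reward of an optimal agent by choosing its environments. \citet{chan2019} let a robot override a human who is learning a bandit problem. \citet{ananthakrishnan2026} give regret bounds for assistance games in which the human observes their own preferences. These works do not give rates for recovering a reward from an unknown no-regret algorithm.

\textbf{Playing against no-regret learners.} The closest results concern repeated games. \citet{brown2023} simulate best-response queries against any no-regret learner, in time exponential in the number of queries. They obtain polynomial time under adaptive regret, and a lower bound exponential in the number of actions for learning a Stackelberg strategy from mean-based learners. \citet{zhang2025steer} give an impossibility result for steering general no-regret learners, and recover payoffs for restricted classes of algorithms.

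\citet{zhang2025pay} show that a principal with action-dependent \emph{payments} can learn the utilities of $\sqrt T$-regret agents in $\Theta(\epsilon^{-2})$ rounds. They identify negative regret as the main obstacle. When several experiments are needed, they avoid it by sending signals and assuming low regret separately for each signal. Our basic measurement is a local version of their gradient descent on payments, and our initial search uses the simulation idea of \citet{brown2023}. We require neither payments nor signals. To our knowledge, the indifference width and both bounds in terms of it are new.

\section{Model and problem setting}

\textbf{Background and notation.} The learner has a finite action set $\A$ of size $K$. The predictor has a finite set $E$ of environments and may choose any mixture $x\in X:=\Delta(E)$. Preferences are described by an unknown $\theta\in\Theta$, where $\Theta\subset\R^d$ is compact and convex with nonempty interior, and $d\ge1$. The expected reward of action $a$ is
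\[
R_\theta(a,x):=\langle b_a(\theta),x\rangle ,
\]
where the maps $b_a:\R^d\to\R^E$ are known and affine, and $b_a(\Theta)\subseteq[0,1]^E$. Any normalization of shift and scale is built into $\Theta$. We write $\dot R_u:=R_{\theta+u}-R_\theta$, which is linear in $u$ and independent of $\theta$. Norms are Euclidean.

Passive observation is the case $|E|=1$. The model also covers episodic Markov decision processes (MDPs): a round is an episode, $\A$ is a finite class of policies, and an environment is a transition function.

\subsection{Modeling the Learner}

In round $t$ the predictor announces $x_t\in X$ and the learner picks $a_t\in\A$. The predictor sees $a_t$, but no reward, and outputs an estimate $\theta_t\in\Theta$. It knows the horizon $T$ and a regret bound $f(t)=ct^\alpha$, with $c\ge1$ and $\alpha\in(0,1)$. A run is \emph{consistent with $\theta$} if at every time $t$,
\begin{equation}\label{eq:regret}
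\max_{a\in\A}\sum_{\tau=1}^t\big(R_\theta(a,x_\tau)-R_\theta(a_\tau,x_\tau)\big)\le f(t).
\end{equation}
A learner is \emph{$f$-no-regret for $\theta$} if all its runs, against any predictor, are consistent with $\theta$.

Our upper bounds hold on each consistent run. They therefore hold with probability $1-p$ for any learner that satisfies \eqref{eq:regret} with probability $1-p$. Such a learner may ignore $x_t$ and receive only noisy bandit feedback.

\subsection{Evaluation Measures}

For $V\subseteq\Theta$, the minimax final and cumulative errors are
\[
\Err_T(V):=\inf\,\sup\,\mathbb E\norm{\theta_T-\theta},\qquad
\Cum_T(V):=\inf\,\sup\,\mathbb E\sum_{t=1}^T\norm{\theta_t-\theta}.
\]
The infimum is over randomized predictors. The supremum is over $\theta\in V$ and learners that are $f$-no-regret for $\theta$. The second quantity corresponds to the norm-based measures of \citet{sadek2026}. Taking $V$ to be a small ball isolates the difficulty of one instance. Asymptotic notation refers to $T\to\infty$ with the model, $f$ and $V$ fixed.

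\subsection{Indifference Width}

Let $\BR_\theta(x):=\arg\max_aR_\theta(a,x)$. A \emph{tie set} of $\theta$ is a set of the form $S=\BR_\theta(x)$, possibly a singleton. The directions in which $\theta$ can move without breaking this tie form the subspace
\[
N_\theta(S):=\big\{u\in\R^d:\ \dot R_u(a,x)=\dot R_u(a',x)\text{ whenever }a,a'\in S\text{ and }\BR_\theta(x)=S\big\}.
\]

\begin{definition}[indifference width]
A \emph{chain} is a family of tie sets totally ordered by inclusion. A collection of chains \emph{determines} $\theta$ if $\bigcap_SN_\theta(S)=\{0\}$, where $S$ ranges over their members. The \emph{indifference width} $k(\theta)$ is the least number of chains that determine $\theta$, or $\infty$ if no collection does.
\end{definition}

For $S\subseteq\A$ and $J\subseteq E$, let $D_{S,J}(\theta)$ be the matrix with rows $b_a(\theta)-b_{a'}(\theta)$ for $a,a'\in S$, restricted to the columns $J$.

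\begin{definition}[regular reward]
An interior point $\theta_0$ of $\Theta$ is \emph{regular} if $k(\cdot)$ and the ranks of all the $D_{S,J}(\cdot)$ are constant near $\theta_0$.
\end{definition}

\section{Theoretical Results}

Throughout, let
\[
\nu_k:=\frac{1-\alpha}{\alpha+k(1-\alpha)},\qquad\text{so that}\qquad\frac1{\nu_k}=k+\frac{\alpha}{1-\alpha}.
\]

\begin{theorem}\label{thm:main}
Lebesgue-almost every point of $\Theta$ is regular. Let $\theta_0$ be regular, let $k=k(\theta_0)$, and let $V$ be a sufficiently small closed ball around $\theta_0$. If $k<\infty$, then $k\le d$ and
\[
\Err_T(V)=\Theta\big(T^{-\nu_k}\big).
\]
If $k=\infty$, then $\Err_T(V)=\Theta(1)$, even if the learner must act optimally in every round.
\prooflink{app:main}
\end{theorem}

Table~\ref{tab} lists some consequences. We now state the two halves of the theorem, each in a stronger form.

\begin{table}[h]
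\centering
\begin{tabular}{lccc}
\toprule
\textbf{Power of the predictor}&\textbf{Width}&\textbf{Final error}&\textbf{Cumulative error}\\
\midrule
Observation only&$\infty$&$\Theta(1)$&$\Theta(T)$\\
Veto over actions&$1$&$\Theta(T^{-1/2})$&$\tilde\Theta(T^{1/2})$\\
Opponent in a $3\times3$ game with an interior tie&$3$&$\Theta(T^{-1/4})$&$\tilde\Theta(T^{3/4})$\\
$n$ start states, one control for each&$1$&$\Theta(T^{-1/2})$&$\tilde\Theta(T^{1/2})$\\
$n$ start states, one shared control&$n$&$\Theta(T^{-1/(n+1)})$&$\tilde\Theta(T^{n/(n+1)})$\\
\bottomrule
\end{tabular}
\caption{Rates for $\alpha=1/2$, where $\tilde\Theta$ hides one factor of $\log T$. The first row is the impossibility result of \citet{sadek2026}. The other settings are defined in Section~\ref{sec:examples}.}
\label{tab}
\end{table}

\subsection{Minimizing the \textit{final error}}

\subsubsection{One predictor for all regular rewards}

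\begin{proposition}\label{prop:upper}
There is a deterministic predictor, depending only on the model, $f$ and $T$, with the following property. For every compact set $V$ of regular points of finite width, there is a constant $C_V$ such that
\[
\norm{\theta_T-\theta}\le C_V\,T^{-\nu_{k(\theta)}}
\]
for all $T$, all $\theta\in V$ and all runs consistent with $\theta$.
\prooflink{app:upper}
\end{proposition}

\textbf{Discussion.} To measure a tie, the predictor moves $x_t$ slightly against whichever action the learner has just played. This keeps the learner from banking much against the tied actions. Unlike with payments, the right direction of movement depends on the unknown $\theta$, and the learner can profit from errors in it. We show that a preliminary estimate of accuracy $\epsilon^{1/Q}$, for a large constant $Q$, costs nothing in the rate. It also controls these errors well enough that $Q-1$ refinements reach accuracy $\epsilon$.

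The dependence on $k$ is due entirely to banked regret. If \eqref{eq:regret} holds on every interval of rounds, the same proof gives the rate $T^{\alpha-1}$ for every finite $k$ (see the end of Appendix~\ref{app:upper}).

\subsubsection{A matching lower bound}

\begin{proposition}\label{prop:lower}
Let $\theta_0$ be any interior point of $\Theta$, let $k=k(\theta_0)$, and let $V\subseteq\Theta$ be any ball around $\theta_0$. If $k<\infty$, then
\[
\Err_T(V)=\Omega(T^{-\nu_k})\qquad\text{and}\qquad\Cum_T(V)=\Omega(T^{1-\nu_k}).
\]
If $k=\infty$, these errors are $\Omega(1)$ and $\Omega(T)$, even for learners that always act optimally.
\prooflink{app:lower}
\end{proposition}

\textbf{Discussion.} A predictor need not measure one tie at a time. It can interleave experiments, approach a tie from one side, or work at many scales. We handle all such strategies with one learner. This learner sorts its actions into $k$ levels by how much it has gained over them, and slightly favors the lower levels. Each of the first $k-1$ levels traces out a single chain. Some direction $u$ preserves all the ties in these chains, and we show that the whole run is then consistent with both $\theta_0$ and $\theta_0+\epsilon u$.

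\subsection{Minimizing the \textit{cumulative error}}

\citet{sadek2026} convert final guarantees into per-step guarantees by rerunning the estimator at every step. That reduction is unavailable here, since different horizons call for different interventions. The width nevertheless controls the cumulative error.

\begin{proposition}\label{prop:cum}
In the setting of Theorem~\ref{thm:main} with $k<\infty$, we have $\Cum_T(V)=O(T^{1-\nu_{k+1}})$. If $\theta_0$ is determined by $k$ chains of which one is a single tie set, then $\Cum_T(V)=O(T^{1-\nu_k}\log T)$.
\prooflink{app:cum}
\end{proposition}

At regular rewards, sublinear cumulative error is thus possible exactly when the width is finite.

\subsection{Computing the \textit{width}}\label{sec:examples}

\textbf{Veto.} The reward is an unknown vector $R\ge0$ with $\sum_aR(a)=1$. An environment is a set of permitted actions. A permitted action $a$ earns $R(a)$, and any other action earns $0$. This is an assistive bandit in which the assistant can only carry out or decline a request.

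\textbf{A $3\times3$ game.} The environments are the three moves of an opponent, and $b_1,b_2,b_3\in\R^3$ are unknown. We remove shift and scale by fixing $b_3$ and one nonzero entry of $b_1-b_3$, so $d=5$. We assume that $b_1-b_3$ and $b_2-b_3$ are linearly independent, and that all three actions tie at some $x$ of full support. This holds near rock--paper--scissors.

\textbf{An MDP.} An episode starts in one of $n$ states, chosen uniformly. In state $i$, a safe action earns an unknown $\theta^{(i)}\in[0,1]$. A risky action leads to a goal worth $1$ if a door is open, and earns $0$ otherwise. The learner chooses among the $2^n$ deterministic policies. With \emph{separate controls}, the predictor sets the probability that the door is open for each start state. With a \emph{shared control}, it sets one probability for all of them.

\begin{corollary}\label{cor:examples}
For almost every reward in these settings, the width is the value $k$ in Table~\ref{tab}. On small balls around such a reward, the final error is $\Theta(T^{-\nu_k})$ and the cumulative error is $\tilde\Theta(T^{1-\nu_k})$.
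\prooflink{app:examples}
\end{corollary}

\textbf{Discussion.} A veto reduces the cumulative error from linear to the order of the learner's own regret, up to a logarithm. In the MDP, bisection would recover the reward of an optimal agent in $O(n\log(1/\epsilon))$ episodes under either kind of control. For $\sqrt t$-regret learners, separate controls need $\Theta(\epsilon^{-2})$ episodes and a shared control needs $\Theta(\epsilon^{-(n+1)})$. Interventions that are about equally informative for an expert can therefore differ by an arbitrary polynomial for a learner.

\section{Conclusion}

For almost every reward, a regret bound is enough for full recovery whenever the available interventions would identify the reward of an optimal agent. The optimal rate is set by the regret exponent and one integer, the indifference width.

\textbf{Scope of the results.} The constants depend on the instance and may be large near irregular rewards. We make no claim of computational efficiency. The lower bound describes what the no-regret assumption alone can guarantee, and a particular known algorithm may reveal more. Our stateful examples are episodic. We do not treat the single-episode model of \citet{sadek2026}, or their conjectures on Boltzmann learners.

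\textbf{Future work.} The exact cumulative rate remains open when the extra condition of Proposition~\ref{prop:cum} fails. It would also be useful to find the analogue of the width for swap regret, and the rate for identifiable features of a reward whose width is infinite.

\appendix
\section{Proofs for Main Results}

For nonempty $S\subseteq\A$, define the \emph{spread}
\[
\spr_\theta(S,x):=\max_{a,a'\in S}\big(R_\theta(a,x)-R_\theta(a',x)\big).
\]
On $\Theta\times X$ it is Lipschitz and takes values in $[0,1]$. Let $X_J$ be the set of $x\in X$ supported within $J$.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We first build a predictor for rewards near a fixed regular point $\theta_0$ of width $k<\infty$. We then remove the need to know $\theta_0$.

Fix $k$ chains that determine $\theta_0$. For each set $S$ in them, choose finitely many points of $\{x:\BR_{\theta_0}(x)=S\}$ that have the same linear span as this set. This gives pairs $(S_j,z_j)$ for $j=1,\dots,q$. List them chain by chain, with $S_j$ non-increasing within each chain. Let $J_j$ be the support of $z_j$.

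\begin{lemma}\label{lem:geometry}
There are $\eta,H>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose $\norm{\theta-\theta_0}\le\eta$, $x\in X_{J_j}$ and $\norm{x-z_j}\le\eta$. Then some $x^*\in X_{J_j}$ has $\BR_\theta(x^*)=S_j$ and $\norm{x^*-x}\le H\,\spr_\theta(S_j,x)$.
\item[(b)] Suppose $y_j\in X$ and $\norm{y_j-z_j}\le\eta$ for all $j$. Then for all $\theta,\theta'\in\Theta$,
\[
\norm{\theta-\theta'}\le H\max_j\big(\spr_\theta(S_j,y_j)+\spr_{\theta'}(S_j,y_j)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $D=D_{S_j,J_j}(\theta)$. Its rank is constant near $\theta_0$, so its pseudoinverse $D^+$ is continuous, and hence bounded, near $\theta_0$. The vector $y=x-D^+Dx\in\R^{J_j}$ satisfies $Dy=0$ and $\norm{y-x}=O(\spr_\theta(S_j,x))$. As $(\theta,x)\to(\theta_0,z_j)$, the spread tends to $0$, so $y\to z_j$. For small $\eta$, the coordinates of $y$ on $J_j$ are therefore positive. Put $x^*=y/\sum_ey_e$. Then $\norm{x^*-x}=O(\norm{y-x})$, and the actions of $S_j$ tie at $x^*$. The other actions remain strictly worse by continuity.

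(b) Consider the linear map $u\mapsto\big(\dot R_u(a,y_j)-\dot R_u(a',y_j)\big)_{j\le q,\ a,a'\in S_j}$. When $y_j=z_j$ for all $j$, its kernel is $\bigcap_jN_{\theta_0}(S_j)=\{0\}$. Its least singular value is thus bounded away from zero for nearby $y_j$. Apply this to $u=\theta-\theta'$.
\end{proof}

To \emph{fit} points $y_1,\dots,y_q$ means to output a minimizer of $\max_j\spr_{\theta'}(S_j,y_j)$ over $\theta'\in\Theta$. Under the hypothesis of (b), the fit is within $2H\max_j\spr_\theta(S_j,y_j)$ of any $\theta\in\Theta$.

Fix a run consistent with the true parameter $\theta$. Define the learner's \emph{slack} against an action and against a set by
\[
w_a(t):=f(t)+\sum_{\tau\le t}\big(R_\theta(a_\tau,x_\tau)-R_\theta(a,x_\tau)\big),\qquad W_S(t):=\sum_{a\in S}w_a(t).
\]
Consistency says that $w_a(t)\ge0$. Hence
\begin{equation}\label{eq:slack}
W_{S'}(t)\le W_S(t)\le K(1+c)\,t\qquad\text{whenever }S'\subseteq S.
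\end{equation}

\paragraph{Probes.}
A \emph{probe} of pair $j$ has a center $z\in X_{J_j}$, a radius $\rho>0$, a length $n$ and an estimate $\hat\theta\in\Theta$. Let $Y=\{x\in X_{J_j}:\norm{x-z}\le\rho\}$, and let $\Pi_Y$ be the projection onto $Y$. The probe plays $z$ first, and then updates
\[
x_{t+1}=\Pi_Y\Big(x_t-\frac{\rho}{\sqrt n}\,g_t(\hat\theta)\Big),\qquad
g_t(\theta'):=b_{a_t}(\theta')-\frac1{|S_j|}\sum_{a\in S_j}b_a(\theta').
\]
Its output $\bar x\in Y$ is the average of the $n$ points played.

\begin{lemma}\label{lem:probe}
Let a probe of pair $j$ occupy rounds $s+1,\dots,s+n$, and write $S=S_j$. Suppose that $\norm{\hat\theta-\theta}\le\delta$ and that $\BR_\theta(x^*)=S$ for some $x^*\in Y$. Then, for a constant $C$ depending only on the model,
\begin{align}
W_S(s+n)&\le W_S(s)+K\big(f(s+n)-f(s)\big)+C\rho\,(\sqrt n+\delta n),\label{eq:probe1}\\
\spr_\theta(S,\bar x)&\le\big(W_S(s)+W_S(s+n)\big)/n.\label{eq:probe2}
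\end{align}
\end{lemma}

\begin{proof}
The change in $W_S$ is $|S|$ times $f(s+n)-f(s)+\sum_t\langle g_t(\theta),x_t\rangle$. Decompose
\[
\langle g_t(\theta),x_t\rangle=\langle g_t(\hat\theta),x_t-x^*\rangle+\langle g_t(\theta)-g_t(\hat\theta),x_t-x^*\rangle+\langle g_t(\theta),x^*\rangle .
\]
The last term is at most $0$, because every action of $S$ is optimal at $x^*$. The middle term is $O(\delta\rho)$. For the first, we use the analysis of \citet{zinkevich2003}. Since $\norm{g_t(\hat\theta)}^2\le|E|$,
\[
\norm{x_{t+1}-x^*}^2\le\norm{x_t-x^*}^2-\frac{2\rho}{\sqrt n}\langle g_t(\hat\theta),x_t-x^*\rangle+\frac{\rho^2|E|}{n}.
\]
The first terms therefore sum to at most $(1+|E|)\rho\sqrt n/2$. This proves \eqref{eq:probe1}.

For $a,a'\in S$, the quantity $n(R_\theta(a,\bar x)-R_\theta(a',\bar x))$ equals the change in $w_{a'}-w_a$ over the probe. Since $|w_{a'}-w_a|\le W_S$ at all times, \eqref{eq:probe2} follows.
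\end{proof}

\begin{lemma}\label{lem:local}
There is $\delta_0>0$ such that for every $t_0\ge0$ the following holds. Some deterministic predictor, taking over after any $t_0$ rounds, has final error $O(T^{-\nu_k})$ whenever $\norm{\theta-\theta_0}\le\delta_0$ and the run is consistent with $\theta$. The constant depends only on the model, $f$, $\theta_0$ and $t_0$.
\end{lemma}

\begin{proof}
None of the constants below depends on $\theta$, $T$ or the run, so the predictor can use them to set its radii.

\emph{Starting points.} Suppose the predictor holds $\hat\theta$ with $\norm{\hat\theta-\theta}\le\delta\le\delta_0$. Applying Lemma~\ref{lem:geometry}(a) to $(\hat\theta,z_j)$, it obtains $\hat z_j\in X_{J_j}$ at which $S_j$ ties under $\hat\theta$. For small $\delta_0$,
\begin{equation}\label{eq:start}
\norm{\hat z_j-z_j}\le\eta/2\qquad\text{and}\qquad\spr_\theta(S_j,\hat z_j)=O(\delta).
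\end{equation}
Lemma~\ref{lem:geometry}(a) also tells us how to choose radii. If a center lies within $\eta$ of $z_j$ and has spread at most $\sigma$ under $\theta$, then radius $H\sigma$ ensures that $Y$ contains the point $x^*$ required by Lemma~\ref{lem:probe}.

Set
\[
Q=\lceil9q/\alpha\rceil,\qquad
\epsilon=\Big(\frac{T}{t_0+1+2qQ}\Big)^{-\nu_k},\qquad
\bar\delta=\epsilon^{1/Q},\qquad
L_\ell=\epsilon^{-\frac{\alpha}{1-\alpha}-(\ell-1)}.
\]
Since $\Theta$ is bounded, we may assume that $T$ is large.

\emph{Warm-up.} Begin with $\hat\theta=\theta_0$ and $\delta=\delta_0$. A \emph{pass} probes each pair $j$ once, with center $\hat z_j$ and radius $O(\delta)$. A probe that starts after round $s$ has length $n=\lceil(s+1)\delta^{-2/(1-\alpha)}\rceil$. By \eqref{eq:slack} and Lemma~\ref{lem:probe}, its output has spread
\[
O\Big(\frac{s+n^\alpha}{n}+\frac{\delta}{\sqrt n}+\delta^2\Big)=O(\delta^2),
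\]
with a constant independent of $\delta_0$ and $t_0$. For small enough $\delta_0\le1/3$, the outputs lie within $\eta$ of the $z_j$, and their fit has error at most $\delta^{3/2}$. Replace $\hat\theta$ by the fit and $\delta$ by $\delta^{3/2}$. Repeat until $\delta\le\bar\delta$.

A pass multiplies $t+1$ by at most $\delta^{-3q/(1-\alpha)}$, where $t$ is the elapsed time. The last pass has $\delta>\bar\delta$, and $\sum_{i\ge0}(2/3)^i=3$. The warm-up therefore ends by time
\[
(t_0+1)\,\bar\delta^{-9q/(1-\alpha)}\le(t_0+1)L_1 .
\]

\emph{Measuring the chains.} Keep the resulting $\hat\theta$ fixed, and treat the pairs in order. If pair $j$ belongs to chain $\ell$, run $Q-1$ probes of it. The first is centered at $\hat z_j$, and each later one at the preceding output. Probe $i$ has length
\[
n=\lceil L_\ell\,\bar\delta^{-(i+1)}\rceil\le2L_{\ell+1}.
\]
Chain $\ell$ thus starts by time $O(L_\ell)$ and ends by time $O(L_{\ell+1})$. Everything ends by time $(t_0+1+2qQ)L_{k+1}=T$. Moreover, $L_\ell^{1-\alpha}\ge\epsilon^{-\alpha}$ gives $L_{\ell+1}^\alpha\le L_\ell$. Hence $f(t)=O(L_\ell)$ throughout chain $\ell$.

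We claim that at the start of probe $i$ of pair $j$, we have $W_{S_j}=O(L_\ell)$ and the center has spread $O(\bar\delta^{\,i})$. We induct over the probes of the chain. There are at most $qQ$ of them, so the constants stay bounded. At the start of the chain, the claim follows from \eqref{eq:slack} and \eqref{eq:start}.

Given the claim, use radius $\rho=O(\bar\delta^{\,i})$. All centers and outputs for pair $j$ are then within $\eta/2+O(\bar\delta)\le\eta$ of $z_j$, so Lemma~\ref{lem:probe} applies. Since $i\ge1$,
\[
\rho\,(\sqrt n+\bar\delta n)=O\big(\sqrt{L_\ell}\,\bar\delta^{(i-1)/2}+L_\ell\big)=O(L_\ell).
\]
By \eqref{eq:probe1}, $W_{S_j}$ remains $O(L_\ell)$. By \eqref{eq:probe2}, the output has spread $O(\bar\delta^{\,i+1})$. When we move to the next pair of the same chain, $S_{j+1}\subseteq S_j$. Then \eqref{eq:slack} preserves the bound on the slack, and \eqref{eq:start} gives the bound on the new center. This proves the claim.

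The last output for each pair has spread $O(\bar\delta^{\,Q})=O(\epsilon)$. The fit of these outputs has error $O(\epsilon)=O(T^{-\nu_k})$.
\end{proof}

It remains to find a suitable $\theta_0$ in bounded time.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Around each regular point of finite width, take an open ball on which Lemma~\ref{lem:local} applies and the width is constant. Choose countably many of these balls, $O_1,O_2,\dots$, that cover all such points.

Let $y_1,y_2,\dots$ list a countable dense subset of $X$, with each point repeated infinitely often. The predictor plays $y_i$ for a block of $n_i$ rounds. The lengths are fixed so that $s_i+f(s_i+n_i)\le n_i/i$, where $s_i=\sum_{i'<i}n_{i'}$. Let $\Theta_t$ be the set of parameters in $\Theta$ consistent with the first $t$ rounds. These sets are compact and decreasing. At the first time $t_0$ with $\Theta_{t_0}\subseteq O_i$ for some $i\le t_0$, the predictor switches to Lemma~\ref{lem:local} for the first such ball.

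It suffices to bound $t_0$ uniformly over runs consistent with a point of $V$. Only finitely many pairs $(t_0,O_i)$ can then occur, and the chosen ball contains $\theta$ and so has width $k(\theta)$.

Suppose there is no such bound. Since $\A$ is finite, K\H onig's lemma gives an infinite run that never switches and has $\Theta_t\cap V\ne\emptyset$ for all $t$. By compactness, some $\theta\in V$ lies in every $\Theta_t$. Let $\theta'$ be any point of $\bigcap_t\Theta_t$. We show that $\theta'=\theta$.

Under either parameter, the regret within block $i$ is at most $s_i+f(s_i+n_i)\le n_i/i$. The most frequent action in that block is thus within $K/i$ of optimal at $y_i$ under both. Each point of the dense set recurs infinitely often, so some action is exactly optimal there under both. By continuity and finiteness of $\A$, we get $\BR_\theta(x)\cap\BR_{\theta'}(x)\ne\emptyset$ for every $x\in X$. Consequently, for $0<s<1$,
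\[
\BR_{(1-s)\theta+s\theta'}(x)=\BR_\theta(x)\cap\BR_{\theta'}(x).
\]
Now use Lemma~\ref{lem:geometry} with $\theta$ in the role of $\theta_0$. For small $s$, part (a) gives points within $\eta$ of the $z_j$ at which the left side equals $S_j$. At these points the spread of $S_j$ vanishes under both $\theta$ and $\theta'$. Part (b) gives $\theta'=\theta$.

The compact sets $\Theta_t$ therefore decrease to $\{\theta\}$, and eventually lie inside a ball $O_i$ containing $\theta$. The run then switches, which is a contradiction.
\end{proof}

If \eqref{eq:regret} holds on every interval of rounds, we can restart the sums defining $w_a$ at the beginning of each chain. The proof of Lemma~\ref{lem:local} then works with $L_1$ in place of every $L_\ell$. It reaches accuracy $O(\epsilon)$ in $O(L_1/\epsilon)=O(\epsilon^{-1/(1-\alpha)})$ rounds, which is the rate $T^{\alpha-1}$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

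In this subsection, $R$, $\BR$, $\spr$, $N$ and tie sets all refer to $\theta_0$. We use the bound of \citet{hoffman1952}: for a fixed feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times its largest violation.

If $\BR(x)$ and $\BR(x')$ intersect, their intersection is $\BR((x+x')/2)$. So if a nonempty $U\subseteq\A$ lies in some tie set, it lies in a smallest one, which we call $\cl(U)$. Otherwise put $\cl(U)=\top$. We regard the symbol $\top$ as containing all actions and as lying above every tie set. Put $\cl(\emptyset)=\emptyset$, and define
\[
h(\emptyset,x)=0,\qquad h(S,x)=\spr(S,x)\ \text{ for tie sets }S,\qquad h(\top,x)=1 .
\]
Both $\cl$ and $h(\cdot,x)$ are monotone.

\begin{lemma}\label{lem:hoffman}
There is $H\ge1$ such that the following hold for all $x\in X$.
\begin{enumerate}
\item[(a)] Let $\norm u\le1$, and let $S$ be either $\top$ or a tie set with $u\in N(S)$. Then $|\dot R_u(a,x)-\dot R_u(a',x)|\le H\,h(S,x)$ for all $a,a'\in S$.
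\item[(b)] For every $U\subseteq\A$,
\[
h(\cl(U),x)\le H\sum_{a\in U}\Big(\max_{a'\in\cl(U)}R(a',x)-R(a,x)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many sets, so we may treat them separately. If $S=\BR(z)$ and $y\in X$, then for small $s>0$,
\begin{equation}\label{eq:perturb}
\BR\big((1-s)z+sy\big)=\arg\max_{a\in S}R(a,y).
\end{equation}

(a) The case $S=\top$ follows from boundedness. Let $S=\BR(z)$ and $Z=\{y\in X:\spr(S,y)=0\}$. For $y\in Z$, the set in \eqref{eq:perturb} is $S$. The linear function $\dot R_u(a,\cdot)-\dot R_u(a',\cdot)$ thus vanishes at $z$ and at $(1-s)z+sy$, and hence at $y$. It is Lipschitz uniformly over $\norm u\le1$. Hoffman's bound gives $\mathrm{dist}(x,Z)=O(\spr(S,x))$, and the claim follows.

(b) The case $U=\emptyset$ is trivial. Let $F(x)$ be the sum on the right. If $\cl(U)=\top$, then $F$ is continuous and positive on $X$, so it is bounded away from zero. If $\cl(U)=S=\BR(z)$, let
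\[
Z'=\{y\in X:R(a',y)\le R(a,y)\text{ for all }a\in U,\ a'\in S\},
\]
which contains $z$. For $y\in Z'$, the set in \eqref{eq:perturb} is a tie set between $U$ and $S$. It equals $S$ by minimality, so $\spr(S,y)=0$. Hoffman's bound gives $\mathrm{dist}(x,Z')=O(F(x))$, and the spread is Lipschitz.
\end{proof}

\paragraph{The script.}
Suppose $k<\infty$. Set
\[
G=8H^2K(k+1),\qquad\epsilon=\frac{T^{-\nu_k}}{2G},\qquad\lambda=2H\epsilon,\qquad B_i=T^{1-(k-i)\nu_k}\quad(1\le i\le k).
\]
Then
\begin{equation}\label{eq:levels}
B_k=T,\qquad B_{i-1}=2G\epsilon B_i,\qquad B_1^{1-\alpha}=T^{\nu_k}\ge1 .
\end{equation}
Take $T$ so large that $HKk\lambda\le1/2$ and $\epsilon$ is less than the radius of $V$.

We define a rule for choosing actions, called the \emph{script}, which does not depend on the true parameter. It records its gross gain over each action:
\[
\gamma_a(t)=\big(R(a_t,x_t)-R(a,x_t)\big)_+,\qquad\Gamma_a(t)=\sum_{\tau\le t}\gamma_a(\tau).
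\]
For $i<k$, let $U_i(t)=\{a:\Gamma_a(t-1)\le B_i\}$ and $S_i(t)=\cl(U_i(t))$. Let $S_k(t)=\top$. These sets grow with $i$ and shrink with $t$. Write $h_i(t)=h(S_i(t),x_t)$, so that $0\le h_1(t)\le\dots\le h_k(t)=1$. The \emph{level} of action $a$ is $\ell_t(a)=\min\{i:a\in S_i(t)\}$. Breaking ties in a fixed order, the script plays
\begin{equation}\label{eq:script}
a_t\in\arg\max_{a\in\A}\Big(R(a,x_t)-\lambda\sum_{i\le\ell_t(a)}h_i(t)\Big).
\end{equation}
The subtracted penalty is nonnegative, and is at most $\lambda kh_i(t)$ on $S_i(t)$. Therefore
\begin{equation}\label{eq:near}
R(a_t,x_t)\ge R(a,x_t)-\lambda k\,h_i(t)\qquad\text{for all }a\in S_i(t).
\end{equation}

\begin{lemma}\label{lem:budget}
On every run of the script, $\sum_{t\le T}h_i(t)\le4HKB_i$ for each $i\le k$.
\end{lemma}

\begin{proof}
For $i=k$ the sum is $T=B_k$. For $i<k$, Lemma~\ref{lem:hoffman}(b) and \eqref{eq:near} give
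\[
h_i(t)\le H\sum_{a\in U_i(t)}\big(\gamma_a(t)+\lambda k\,h_i(t)\big)\le H\sum_{a\in U_i(t)}\gamma_a(t)+\tfrac12h_i(t).
\]
Thus $h_i(t)\le2H\sum_{a\in U_i(t)}\gamma_a(t)$. An action leaves $U_i$ for good once $\Gamma_a$ exceeds $B_i$. Its total contribution to these sums is therefore at most $B_i+1\le2B_i$.
\end{proof}

Call a vector $u$ with $\norm u\le1$ \emph{hidden at time $t$} if $u\in N(S_i(\tau))$ whenever $i<k$, $\tau\le t$ and $S_i(\tau)$ is a tie set. This is decided before round $t$ is played. The zero vector is always hidden.

\begin{lemma}\label{lem:hidden}
If $u$ is hidden at time $t\le T$, then the script's regret at time $t$ under $\theta=\theta_0+\epsilon u$ is at most $t^\alpha/2$.
\end{lemma}

\begin{proof}
Fix an action $a$ and a round $\tau\le t$. Put $y=R(a_\tau,x_\tau)-R(a,x_\tau)$ and $j=\max\{\ell_\tau(a),\ell_\tau(a_\tau)\}$. Both actions lie in $S_j(\tau)$, so Lemma~\ref{lem:hoffman}(a) gives
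\[
r_\tau:=R_\theta(a,x_\tau)-R_\theta(a_\tau,x_\tau)\le-y+\tfrac{\lambda}{2}h_j(\tau).
\]
If $\ell_\tau(a_\tau)>\ell_\tau(a)$, then \eqref{eq:script} forces $y\ge\lambda h_j(\tau)$, so $r_\tau\le-y/2=-\gamma_a(\tau)/2$. Otherwise $j=\ell_\tau(a)$, and \eqref{eq:near} gives $-y\le-\gamma_a(\tau)+\lambda kh_j(\tau)$. In both cases,
\begin{equation}\label{eq:step}
r_\tau\le-\tfrac12\gamma_a(\tau)+\lambda(k+1)\,h_{\ell_\tau(a)}(\tau).
\end{equation}

Let $i$ be the least index with $\Gamma_a(t)\le B_i$. It exists because $B_k=T$. Then $\ell_\tau(a)\le i$ for all $\tau\le t$. Summing \eqref{eq:step}, and using Lemma~\ref{lem:budget} and $h_i\le1$, we obtain
\[
\sum_{\tau\le t}r_\tau\le-\tfrac12\Gamma_a(t)+G\epsilon\min\{t,B_i\}.
\]
If $i>1$, then $\Gamma_a(t)>B_{i-1}=2G\epsilon B_i$, so the right side is negative. If $i=1$, it is at most $G\epsilon\,t^\alpha B_1^{1-\alpha}$, which equals $t^\alpha/2$ by \eqref{eq:levels}.
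\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Finite width.} No collection of at most $k-1$ chains determines $\theta_0$. For each such collection, including the empty one, choose a unit vector that lies in $N(S)$ for all its members $S$. These vectors form a finite set $\mathcal U$ that does not depend on $T$. For each $i<k$, the tie sets among $S_i(1),\dots,S_i(T)$ form a chain. So on every run of the script, some $u\in\mathcal U$ is hidden at time $T$.

For $u\in\mathcal U\cup\{0\}$, define a learner for $\theta_0+\epsilon u$ as follows. It follows the script while $u$ is hidden, and afterwards plays a best response for $\theta_0+\epsilon u$. Best responses never increase regret, so by Lemma~\ref{lem:hidden} this learner is $f$-no-regret.

Run any predictor against the learner for $\theta_0$. Some fixed $u\in\mathcal U$ is hidden at time $T$ with probability at least $1/|\mathcal U|$. Run the predictor with the same random seed against the learner for $\theta_0+\epsilon u$. On that event the two runs coincide, and so do all the estimates. Since
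\[
\norm{\theta_t-\theta_0}+\norm{\theta_t-\theta_0-\epsilon u}\ge\epsilon,
\]
we conclude that $\Err_T(V)\ge\epsilon/(2|\mathcal U|)$ and $\Cum_T(V)\ge\epsilon T/(2|\mathcal U|)$.

\emph{Infinite width.} Now some unit vector $u$ lies in $N(S)$ for every tie set $S$. Each set $P_a=\{x\in X:a\in\BR(x)\}$ is a polytope. At a vertex $v$ of $P_a$, the actions of $\BR(v)$ stay tied under $\theta_0+\epsilon u$. The other actions stay strictly worse if $\epsilon$ is a small enough constant. Thus $a$ remains optimal at all vertices of $P_a$, and by linearity on all of $P_a$. A learner that always best responds for $\theta_0$ is therefore also optimal for $\theta_0+\epsilon u$. The same two-point argument finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The width and the ranks of the $D_{S,J}$ take finitely many values. Each of their level sets is defined by a first-order formula over the reals, since $\A$ has only finitely many families of subsets. By the Tarski--Seidenberg theorem, these level sets are semialgebraic. The boundary of a semialgebraic subset of $\R^d$ has dimension less than $d$, and hence measure zero \citep[Chapter~2]{bochnak1998}. Every irregular point lies on one of these boundaries or on the boundary of $\Theta$. So almost every point is regular.

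If finitely many subspaces of $\R^d$ intersect trivially, then so do at most $d$ of them. A single tie set is a chain, so a finite width is at most $d$. Finally, all points of a small closed ball around $\theta_0$ are regular and have width $k$. The rates follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cum}}\label{app:cum}

\begin{proof}
Run the predictor of Proposition~\ref{prop:upper} with horizon $n=\lceil T^{1/(1+\nu_k)}\rceil$, and then keep its estimate. The cumulative error is $O(n+Tn^{-\nu_k})=O(n)$. This proves the first claim, since $1/(1+\nu_k)=1-\nu_{k+1}$.

For the second claim, order the chains so that the last is $\{S\}$. Use the notation of Lemma~\ref{lem:local} with $t_0=0$, and put $L=L_k=\Theta(\epsilon T)=\Theta(T^{1-\nu_k})$. Run the warm-up and the first $k-1$ chains, and store their final outputs, which have spread $O(\epsilon)$. This takes $O(L)$ rounds. At that point the cumulative error and $W_S$ are both $O(L)$. Also $f(T)=O(L)$.

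Let $\sigma_i=2^{-i}\bar\delta$, and let $M\ge1$ be a constant chosen below. Pass $i=0,1,\dots$ begins with an estimate of error at most $\sigma_i$, and reports it throughout the pass. It probes each pair of the last chain, with the center from \eqref{eq:start}, radius $O(\sigma_i)$ and length $n_i=\lceil ML/\sigma_i\rceil$. It then fits the new outputs together with the stored ones.

All these probes concern the same set $S$, so \eqref{eq:probe1} telescopes. At the end of each of them,
\[
W_S\le O(L)+O\Big(\sum_i\sigma_i(\sqrt{n_i}+\sigma_in_i)\Big)=O(L)+O\big(\sqrt{ML\bar\delta}+ML\bar\delta\big).
\]
For large $T$ this is $O(L)$, with a constant independent of $M$. By \eqref{eq:probe2}, the new estimate has error at most $C'(\sigma_i/M+\epsilon)$, where $C'\ge1$ is independent of $M$. Take $M=4C'$. The error is then at most $\sigma_{i+1}$ as long as $\sigma_i\ge4C'\epsilon$. Stop updating when this inequality fails or time runs out.

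There are $O(\log T)$ passes, and each contributes $O(\sigma_in_i)=O(L)$ to the cumulative error. Any remaining rounds contribute $O(\epsilon T)=O(L)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

\begin{proof}
In each case we find an optimal collection in which every chain is a single tie set. The rates then follow from Theorem~\ref{thm:main} and Propositions~\ref{prop:lower} and~\ref{prop:cum}.

\emph{Veto.} Let $R>0$, and permit each action $a$ independently with probability $\min_{a'}R(a')/R(a)$. All actions tie. A perturbation of $R$ that preserves this tie is proportional to $R$. Its entries sum to zero, so it vanishes. Hence $k=1$.

\emph{The game.} Write $v_{aa'}=b_a-b_{a'}$, and let $\dot v_{aa'}$ be its change in direction $u$. The vectors $v_{12}$ and $v_{23}$ are independent and orthogonal to the interior tie point, so together with the all-ones vector they form a basis. We can therefore move from that point within $X$ so that any chosen pair $\{a,a'\}$ stays tied and beats the third action. Each pair is thus a tie set, and its points span $v_{aa'}^\perp$.

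It follows that $u\in N(\{a,a'\})$ exactly when $\dot v_{aa'}=s_{aa'}v_{aa'}$ for a scalar $s_{aa'}$. Suppose this holds for all three pairs. The relation $\dot v_{12}+\dot v_{23}+\dot v_{31}=0$ makes the scalars equal, and the normalization makes them zero. So $k\le3$.

Two chains contain at most two pairs. The triple tie imposes two linear conditions on $u$, each pair imposes at most one more, and singletons impose none. Four conditions cannot force $u=0$ in $\R^5$. So $k=3$.

\emph{The MDP.} With separate controls, open door $i$ with probability $\theta^{(i)}$. All policies tie, and preserving this tie forces $u=0$. Hence $k=1$.

With a shared control, let the $\theta^{(i)}$ be distinct and lie in $(0,1)$. There are exactly $n$ tie sets that are not singletons. The $i$th occurs at probability $\theta^{(i)}$, consists of two policies that differ only in state $i$, and imposes only $u^{(i)}=0$. All $n$ are needed, and none contains another. Hence $k=n$.
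\end{proof}

\end{document}
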